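# On Fair Selection under Implicit Variance: A Proof by a Single Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that two groups of candidates have the same normal distribution of quality, but that one group is evaluated with more noise. Emelianov, Gast, Gummadi and Loiseau [*Proc. of EC '20*] proved that quotas then improve on selecting the highest scores. Unless exactly half of the candidates are selected, demographic parity is strictly better than every looser $\gamma$-rule, and every $\gamma$-rule is at least as good as ignoring the groups. Their proof shows that the utility is strictly concave in a selection rate and then locates its maximizer.

We prove the full theorem by comparing the candidates whom a quota removes with those whom it adds. At parity, the group that faces the higher score threshold has the lower expected quality at that threshold. As a result, every added candidate is better in expectation than every removed one. The argument needs no derivative, no concavity and no optimal algorithm, and it treats small and large budgets together. It also gives an explicit bound on the gain, and it extends to two-stage selection and to any number of groups.

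## 1 Introduction

**Selection quotas and the role of noise.** A quota overrides the ranking by score, so one might expect it to lower the quality of those hired or admitted. Kleinberg and Raghavan [6] showed that it can raise this quality when scores are biased. Emelianov et al. [3] showed that bias is not needed: it is enough that the noise in the scores has a group-dependent variance, which they call *implicit variance*. They study the *$\gamma$-rule*, under which neither group's selection rate may fall below $\gamma$ times the other's. The value $\gamma=0.8$ gives the four-fifths rule and $\gamma=1$ gives demographic parity. Their main theorem ranks parity first, the looser rules second, and group oblivious selection last.

**The existing proof and the role of concavity.** The proof in [3] has four steps.

1. It locates the group oblivious selection rate by a case analysis on the budget.
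2. It differentiates the utility twice along the budget constraint and obtains strict concavity from the Harris inequality.
3. It solves the first-order condition to locate an auxiliary algorithm, the Bayesian-optimal one.
4. It orders the four rates, separately for small and large budgets, and applies concavity.

For normal qualities the second step can be shortened, because the first derivative is visibly monotone. Even then, one must compute that derivative and locate an optimum that does not appear in the theorem.

**Our argument and overview of our results.** We use the parity thresholds as the only reference point. In suitable units, a candidate of group $G$ with standardized score $z$ has raw score $s_Gz$ and expected quality $z/s_G$, where $s_G$ is the standard deviation of the group's scores. These two quantities order the groups in opposite ways. The first order tells us which group loses places to a quota, and the second tells us that the places go to better candidates.

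Section 3 turns this observation into a complete proof of the main theorem of [3] (Theorem 1). The only fact about normal vectors that it uses is their invariance under orthogonal maps. Section 4 applies the same exchange to the two-stage theorem of [3] (Theorem 2), and Section 5 gives two extensions. The proof of Theorem 1 does not depend on those sections.

**Related works.** The closest work is [3], to which the model and both theorems are due. Its journal version [4] adds bias and group-dependent quality distributions, and omits the two-stage problem. To our knowledge it also argues through concavity, and we know of no earlier proof that avoids that route.

Our ingredients are classical. The formula for expected quality given a noisy score underlies the theory of statistical discrimination [1, 10]. Both this formula and the parity thresholds appear in [3, Section 3.1]. Henderson and Newton [5] compare ranking methods through their variance-dependent thresholds. Arbuzov [2] notes that, at a common threshold above the mean, the noisier group is admitted more often and has lower expected quality at the threshold. That comparison concerns the group oblivious threshold; making it at the parity thresholds is what controls the whole move to parity.

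Comparing two sets of equal mass through their set differences is the argument of the Neyman–Pearson lemma [9]. Lu and Smits [8], following Lagziel and Lehrer [7], use a related crossing argument to compare two noise levels at a fixed selection rate. Our treatment of the second stage borrows the truncation bound of Rockafellar and Uryasev [11]. We prove each of these steps where we use it.

## 2 The Model

We work in the large-population model in which the theorems of [3] are stated (see Section 2.4 there). Fractions of the population are thus probabilities for one random candidate. We write $\mathrm E[X;S]$ for $\mathrm E[X\mathbf 1_S]$.

### 2.1 Qualities and scores

A candidate has a group $G\in\{A,B\}$, with probabilities $p_A,p_B>0$, and a normal quality $W$ with mean $\mu_W$ and variance $\sigma_W^2>0$. The candidate's score is
$$\hat W=W+\sigma_G\,\varepsilon,\qquad \sigma_A>\sigma_B\ge 0,$$
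where $\varepsilon$ is standard normal and $G,W,\varepsilon$ are independent.

Applying $w\mapsto (w-\mu_W)/\sigma_W$ to both qualities and scores changes neither who is selected nor the order of the utilities. We therefore take $\mu_W=0$ and $\sigma_W=1$.

### 2.2 Selection in one or two stages

A *selection* with budget $\alpha_1\in(0,1)$ is an event $S=\{\hat W\ge\hat\theta_G\}$ of probability $\alpha_1$, with one threshold for each group. Its *rates* $x_G=\mathrm P(S\mid G)$ satisfy
$$p_Ax_A+p_Bx_B=\alpha_1. \tag{1}$$
Either rate determines $S$, and raising a group's rate enlarges the set selected from that group.

In the one-stage problem, the utility is $\mathcal U(S)=\mathrm E[W\mid S]$. In the two-stage problem, the qualities in $S$ are revealed and only the best mass $\alpha_2\in(0,\alpha_1]$ is retained. The utility is then $\mathcal U(S)=\mathrm E[W\mid S,\,W\ge\theta]$, where $\mathrm P(S,\,W\ge\theta)=\alpha_2$. Taking $\alpha_2=\alpha_1$ and $\theta=-\infty$ recovers the one-stage problem.

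### 2.3 Selection algorithms

*Group oblivious.* The two thresholds are equal.

*Demographic parity.* The two rates are equal, so that $x_A=x_B=\alpha_1$.

*$\gamma$-rule.* Let $0\le\gamma<1$. Given (1), the constraints $x_A\ge\gamma x_B$ and $x_B\ge\gamma x_A$ confine $x_A$ to the interval
$$\left[\frac{\gamma\alpha_1}{\gamma p_A+p_B},\ \frac{\alpha_1}{p_A+\gamma p_B}\right],$$
which has $\alpha_1$ in its interior. As in [3, Section 3.1], the algorithm takes the point of this interval nearest to the group oblivious rate. Since $x_B$ is an affine function of $x_A$, the same description holds with the groups interchanged.

We mark the rates and utilities of these algorithms by the superscripts $\mathrm{obl}$, $\mathrm{dp}$ and $\gamma$. Our assumptions leave out only the degenerate cases of an empty group, equal variances or $\alpha_1=1$, in which the three algorithms coincide.

## 3 One-Stage Selection

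We first find which group loses places to a quota, and then compare the candidates who are exchanged.

### 3.1 Behavior of the selection algorithms

Put
$$s_G=\sqrt{1+\sigma_G^2},\qquad Z=\frac{W+\sigma_G\varepsilon}{s_G},\qquad N=\frac{\sigma_GW-\varepsilon}{s_G}.$$
Given $G$, the pair $(Z,N)$ is an orthogonal image of $(W,\varepsilon)$. Hence $Z$ and $N$ are standard normal, and $G,Z,N$ are independent. Since $W=(Z+\sigma_GN)/s_G$, we have
$$\hat W=s_GZ\qquad\text{and}\qquad \mathrm E[W\mid G,Z]=Z/s_G. \tag{2}$$

Define $z$ by $\mathrm P(Z\ge z)=\alpha_1$. Demographic parity selects $\{Z\ge z\}$, so its thresholds are $s_Az$ and $s_Bz$. If $\alpha_1\ne1/2$, then $z\ne0$ and these thresholds differ. Call $H$ the group with the higher threshold and $L$ the group with the lower one. Dividing $s_Hz>s_Lz$ by $s_Hs_L$ gives
$$z/s_L>z/s_H. \tag{3}$$

**Lemma 3.1 (Order of the Rates).** *If $\alpha_1\ne1/2$, then $x_H^{\mathrm{obl}}\ge x_H^{\gamma}>x_H^{\mathrm{dp}}=\alpha_1$.*

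*Proof.* A common threshold at or above $s_Hz$ would give $x_H\le\alpha_1$ and $x_L<\alpha_1$, contradicting (1). So $x_H^{\mathrm{obl}}>\alpha_1$. The $\gamma$-rule moves this rate to the nearest point of an interval with $\alpha_1$ in its interior, and that point lies in $(\alpha_1,x_H^{\mathrm{obl}}]$. ∎

### 3.2 Moving toward parity improves selection quality

**Theorem 1 (One-Stage Selection; Theorem 1 of [3]).** *Let $0\le\gamma<1$. If $\alpha_1\ne1/2$, the one-stage utilities satisfy*
$$\mathcal U^{\mathrm{dp}}>\mathcal U^{\gamma}\ge\mathcal U^{\mathrm{obl}}.$$
*If $\alpha_1=1/2$, they are equal.*

*Proof.* If $\alpha_1=1/2$, both parity thresholds are $0$. Parity is then the group oblivious selection, and the $\gamma$-rule leaves it unchanged.

Let $\alpha_1\ne1/2$. By Lemma 3.1, it suffices to show that $\mathcal U(S')>\mathcal U(S)$ for any two selections $S,S'$ with rates $x_H>x'_H\ge\alpha_1$.

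By (1) we have $x_L<x'_L\le\alpha_1$, so passing from $S$ to $S'$ removes only $H$-candidates and adds only $L$-candidates. Because $x'_H\ge\alpha_1$, the selection $S'$ keeps every $H$-candidate with $Z\ge z$. Because $x'_L\le\alpha_1$, it contains no $L$-candidate with $Z<z$. Therefore
$$S\setminus S'\subseteq\{G=H,\ Z<z\},\qquad S'\setminus S\subseteq\{G=L,\ Z\ge z\}. \tag{4}$$
Both set differences are determined by $(G,Z)$, and both have probability $\delta=p_H(x_H-x'_H)>0$. Using (2), (4) and (3) in turn,
$$
\begin{aligned}
\alpha_1\big(\mathcal U(S')-\mathcal U(S)\big)
&=\mathrm E[Z/s_L;\,S'\setminus S]-\mathrm E[Z/s_H;\,S\setminus S']\\
&\ge\delta\,(z/s_L-z/s_H)>0 .
\end{aligned}\tag{5}
$$
∎

The proof also shows that $\mathcal U^{\gamma}>\mathcal U^{\mathrm{obl}}$ exactly when the group oblivious selection violates the $\gamma$-rule. Applied to the group oblivious and parity selections, (5) bounds the gain, in units of $\sigma_W$:
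$$\mathcal U^{\mathrm{dp}}-\mathcal U^{\mathrm{obl}}\ \ge\ \frac{p_A\,|x_A^{\mathrm{obl}}-\alpha_1|}{\alpha_1}\cdot|z|\left(\frac1{s_B}-\frac1{s_A}\right).$$
The first factor is the share of places that change hands.

## 4 Two-Stage Selection

A second stage does not affect who is exchanged at the first, so Lemma 3.1 and (4) still hold. It only changes what a shortlisted candidate is worth.

**Theorem 2 (Two-Stage Selection; Theorem 2 of [3]).** *Fix the population parameters and $\alpha_2\in(0,1)$. There is an $\alpha_1^*>\alpha_2$ such that the following holds for all $\gamma\in[0,1)$ and $\alpha_1\in[\alpha_2,1)$. If $\alpha_1\ne1/2$, and either $\alpha_1<\alpha_1^*$ or $\alpha_1>1/2$, the two-stage utilities satisfy*
$$\mathcal U^{\mathrm{dp}}>\mathcal U^{\gamma}\ge\mathcal U^{\mathrm{obl}}.$$
*If $\alpha_1=1/2$, they are equal.*

*Sketch of Proof.* We repeat (5) with $(W-\theta)_+=\max(W-\theta,0)$ in place of $W$, where $\theta$ is the second-stage threshold of $S'$. This again leaves two candidates to compare, one from each group, both with $Z=z$.

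When $\alpha_1>1/2$, the quality of the $L$-candidate has both the larger mean and the larger variance, and Jensen's inequality settles the comparison. When $\alpha_1$ is close to $\alpha_2$, the threshold $\theta$ is so low that truncation cannot close the gap in (3). Appendix A contains the complete proof. ∎

## 5 Discussion and Extensions

The proof of Theorem 1 rests on one property: a group with a higher parity threshold has a lower expected quality at that threshold. We close with two other large-population settings in which this property can be read off.

*More than two groups.* Take finitely many groups, and let $t$ be the group oblivious threshold. Let $S'$ be any different selection obtained by moving each group's rate toward $\alpha_1$ without passing it. If a group $H$ loses places and a group $L$ gains places, then $s_Hz>t>s_Lz$, so (3) holds for this pair. Removed candidates still have $Z<z$, and added ones have $Z\ge z$. The bound in (5) therefore holds with $\min_L z/s_L-\max_H z/s_H>0$ as the gap. In particular, parity strictly beats group oblivious selection whenever $\alpha_1\ne1/2$ and the variances are not all equal.

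*Bias and group-dependent qualities.* In the model of [4], quality in group $G$ is normal with mean $\mu_G$ and variance $\eta_G^2$, and $\hat W=W-\beta_G+\sigma_G\varepsilon$. With $s_G^2=\eta_G^2+\sigma_G^2$, the parity threshold and the expected quality at that threshold are
$$a_G=\mu_G-\beta_G+s_Gz,\qquad b_G=\mu_G+\eta_G^2z/s_G .$$
Lemma 3.1 uses only $a_H>a_L$. The exchange uses only $b_H<b_L$ and the fact that expected quality increases with the score within each group. The inequalities of Theorem 1 thus hold whenever $(a_A-a_B)(b_A-b_B)<0$. Sufficient conditions for this model are already given in [4], and our contribution here is only the argument.

## A Proof of Theorem 2

If $\alpha_1=1/2$, the three first-stage selections coincide. If $\alpha_1=\alpha_2$, the claim is Theorem 1. So assume that $\alpha_1>\alpha_2$ and $\alpha_1\ne1/2$. By Lemma 3.1, it suffices to prove $\mathcal U(S')>\mathcal U(S)$ for selections with $x_H>x'_H\ge\alpha_1$. Such selections satisfy (4), and we define $\delta$ as before.

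### A.1 Reduction to two candidates

Let $\theta\in\mathbb R$ be the second-stage threshold of $S'$. Let $F\subseteq S$ be the set retained from $S$, so that $\mathrm P(F)=\alpha_2$. Then
$$
\begin{aligned}
\alpha_2\big(\mathcal U(S')-\theta\big)&=\mathrm E[(W-\theta)_+;S'],\\
\alpha_2\big(\mathcal U(S)-\theta\big)&=\mathrm E[W-\theta;F]\le\mathrm E[(W-\theta)_+;S].
\end{aligned}
$$
Put $\tau_G=\sigma_G/s_G$, so that $\tau_A>\tau_B\ge0$ and $W=Z/s_G+\tau_GN$. The conditional expectation of $(W-\theta)_+$ given $(G,Z)$ is $v_G(Z)$, where for each fixed group $g$ the function
$$v_g(y)=\mathrm E\big[(y/s_g+\tau_gN-\theta)_+\big]$$
is nondecreasing. Subtracting the two relations above and using (4) gives
$$\alpha_2\big(\mathcal U(S')-\mathcal U(S)\big)\ge\delta\,\big(v_L(z)-v_H(z)\big).$$
It remains to show that $v_L(z)>v_H(z)$.

### A.2 The case $\alpha_1>1/2$

Here $z<0$, so $L=A$ and $H=B$. Let $N'$ be standard normal and independent of $N$. Then
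$$
\begin{aligned}
v_A(z)&>\mathrm E\big[(z/s_B+\tau_AN-\theta)_+\big]\\
&=\mathrm E\Big[\Big(z/s_B+\tau_BN+\sqrt{\tau_A^2-\tau_B^2}\,N'-\theta\Big)_+\Big]\ \ge\ v_B(z).
\end{aligned}
$$
The first inequality follows from (3), and it is strict because $\tau_AN$ is unbounded above. The last is Jensen's inequality, applied conditionally on $N$.

### A.3 The case $\alpha_1<\alpha_1^*$

If $\alpha_2\ge1/2$, Section A.2 covers every $\alpha_1>\alpha_2$, and any $\alpha_1^*>\alpha_2$ will do. So let $\alpha_2<1/2$. Define $z_2>0$ by $\mathrm P(Z\ge z_2)=\alpha_2$, and put
$$c=\frac{z_2}{2}\left(\frac1{s_B}-\frac1{s_A}\right)>0 .$$
Choose $\theta_0$ with $\mathrm E[(\theta_0-\tau_AN)_+]<c$. This is possible because the expectation tends to $0$ as $\theta_0\to-\infty$. Set
$$h=\mathrm P(G=A,\ Z\ge z_2,\ W<\theta_0),\qquad \alpha_1^*=\min\{\mathrm P(Z\ge z_2/2),\ \alpha_2+h\}.$$
Since $\tau_A>0$, we have $h>0$, and so $\alpha_1^*>\alpha_2$. None of these constants depends on $\alpha_1$ or $\gamma$.

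Let $\alpha_2<\alpha_1<\alpha_1^*$. Then $z_2/2<z<z_2$. Hence $H=A$ and $L=B$, and $S'$ contains every $A$-candidate with $Z\ge z_2$.

The second stage rejects a mass $\alpha_1-\alpha_2<h$ from $S'$. If $\theta\ge\theta_0$, it would reject a mass of at least $h$. So $\theta<\theta_0$. From $u_+\ge u$ and $u_+=u+(-u)_+$ we now get
$$
\begin{aligned}
v_B(z)&\ge z/s_B-\theta,\\
v_A(z)&=z/s_A-\theta+\mathrm E\big[(\theta-z/s_A-\tau_AN)_+\big]<z/s_A-\theta+c .
\end{aligned}
$$
Therefore $v_B(z)-v_A(z)>z\,(1/s_B-1/s_A)-c>0$, because $z>z_2/2$. ∎
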